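# A Global Minimax Flux Observer for Rotating Machines with Simple Flux Loci and Biased Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flux observation from biased currents and voltages. The resistances and the flux map are known, but the map has no prescribed form, so it may include saliency, saturation and spatial harmonics. We show that a minimax over continuous rotor paths returns the flux error itself, up to the model mismatch, at an unknown instant of a time window. For two-phase machines this holds whenever the flux stays at regular, simple points of its locus and the back-EMF direction turns far enough in each window. The resulting hybrid observer is globally exponentially stable and rejects any constant voltage bias. Its gain from mismatch to flux error can be tuned arbitrarily close to one, the least possible value. We then consider rotationally symmetric machines of this class with unknown mechanics, speed bounded away from zero and currents in a compact convex region. For them we determine, exactly to first order, the smallest worst-case flux error that any estimator can achieve under a small current bias. This error is positive, and the proposed observer approaches it.

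## I. Introduction

Sensorless drives recover the rotor position from the flux linkages, and the flux linkages from currents and voltages. Faraday's law gives the derivative of the flux, so the difficulty lies in an unknown integration constant and in the drift caused by sensor biases. Both must be removed using the magnetic constitutive relation, which involves the unknown position.

Pyrkin, Vedyakov, Ortega and Bobtsov [1] posed this problem for general electromechanical systems. They assumed that eliminating the position leaves a quadratic relation between flux and current. From it they derived a linear regression, and they proved convergence under persistency of excitation (PE). They left open which systems admit such a relation, how it is connected with Blondel–Park transformability [2], and which operating regimes provide PE.

The other global designs known to us also rely on special structure. In the surface-mounted permanent magnet synchronous motor (PMSM) the flux lies on a circle [3], and convexity gives global convergence [4]. Biases in this motor are treated in [5]. Salient motors are covered in [6]–[8], the last two assuming linear magnetics, PE and a bound on the saliency. Polynomial relations are handled in [9] under excitation of a lifted regressor. For saturated machines there are local stability analyses [10] and steady-state error formulas [11]. Frequency-selective integrators reject biases, but are exact only at the frequencies to which they are tuned [12].

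We show that a rotating machine needs neither an algebraic relation nor convexity, and we determine the cost of biased sensors. The contributions are as follows.

- **C1.** For an arbitrary flux map we construct a linear regression for each flux error. Its regressor equals one on windows that we call informative. These are exactly the windows on which an estimate with unit gain from model mismatch exists.
- **C2.** For two-phase machines operating at regular, simple points of the flux locus, we prove that sufficient rotation of the back-EMF direction makes a window informative, whatever the current waveform. This gives a globally exponentially stable observer with explicit constants.
- **C3.** For rotationally symmetric machines of this class, with unknown load and cogging torque, a minimum speed and a compact convex current region, the optimal worst-case error under a current bias of size $\varepsilon$ is $\ell_*\varepsilon+o(\varepsilon)$. We give $\ell_*>0$ explicitly. Thus, under Blondel–Park symmetry, rotation alone never guarantees exact rejection of both biases.

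Several tools are borrowed. Holtz and Quan [13] estimate offsets from the extrema of the flux components. Minimax path costs come from bottleneck problems in networks [14]. The chord argument in Lemma 1 adapts Hopf's proof of the turning tangent theorem [15]. Lower bounds from indistinguishable pairs are standard in worst-case estimation [16].

Section II states the problem and Section III derives the regression. The observers are given in Section IV and the lower bounds in Section V. Section VI treats two families of motors, and Section VII lists open questions.

**Notation.** The $k$-th entry of $x$ is $x_k$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum over time. Errors are written $\tilde x:=\hat x-x$. A *window* is a compact time interval $W$, and $\operatorname{osc}_W x:=\max_W x-\min_W x$. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$ and inner product $\langle v,w\rangle=\operatorname{Re}(\bar v w)$.

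## II. Problem Formulation

### A. The class of systems

As in [1], the fluxes $\lambda\in\mathbb R^{n_E}$, currents $i$ and voltages $u$ obey Faraday's law and the relation $i=\nabla_\lambda H_E(\lambda,q)$, where $H_E$ is the magnetic energy. The position $q$ lies in a compact connected manifold $\mathcal Q$. We assume that this relation can be solved for the flux, so that

$$
\dot\lambda=-Ri+Bu,\qquad \lambda=\Lambda(i,q). \tag{1}
$$

The *flux map* $\Lambda$ is smooth, and the incremental inductance $\partial_i\Lambda$ is symmetric and positive definite.

A *two-phase machine* has $n_E=2$, $B$ equal to the identity and $\mathcal Q=\mathbb R/P\mathbb Z$. Here $q$ is the electrical angle and $P=2\pi$, or $P=\pi$ for a synchronous reluctance machine. Star-connected three-phase machines are included. When speaking of rotation we regard $q$ as a real number.

The machine is *rotationally symmetric* if its energy is independent of $q$ in rotor coordinates, which is the two-phase Blondel–Park property. In that case

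$$
\Lambda(e^{j\vartheta}i,q+\vartheta)=e^{j\vartheta}\Lambda(i,q),\qquad \vartheta\in\mathbb R. \tag{2}
$$

The mechanical equation is needed only in Section V. It reads

$$
J\ddot q+R_M\dot q+U'(q)=-\nabla_qH_E(\lambda,q)+F_L, \tag{3}
$$

with $J>0$ and $R_M\ge0$ fixed. The constant load $F_L$ and the smooth, $2\pi$-periodic cogging potential $U$ are unknown.

**Remark 1.** In a two-phase machine, let $i(t)$ and $q(t)-\omega t$ be smooth with period $2\pi/\omega$, and let $\dot q>0$. Such a motion always solves (1), (3) for suitable $u$, $U$ and $F_L$. Indeed, (1) defines $\lambda$ and $u$. The signal $-\nabla_qH_E-J\ddot q-R_M\dot q$ is then a smooth $2\pi$-periodic function of $q$, so it has the form $U'(q)-F_L$.

### B. The robust flux observation problem

We know $R$, $B$ and $\Lambda$. We measure $i_m=i+\delta_i$ and $u_m=u+\delta_u$, where $\delta_i$ and $\delta_u$ are unknown constants. With $y_m:=-Ri_m+Bu_m$ and $\theta:=R\delta_i-B\delta_u$, the model becomes

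$$
\dot\lambda=y_m+\theta,\qquad \lambda=\Lambda(i_m,q)+d. \tag{4}
$$

The second equation defines the *mismatch* $d$. The signals $i_m$ and $q$ are continuous and $y_m$ is locally integrable.

We seek an observer whose error tends to zero when $d=0$, for all initial conditions and all $\theta$, and is otherwise as small as possible in terms of $d$. Unlike [1], we allow hybrid observers.

### C. Motivation for the mismatch signal

Sections III and IV use only (4). Hence $d$ may also account for hysteresis or for errors in a tabulated flux map. Moreover, (4) remains true when $q$ is replaced by any other continuous signal and $d$ is redefined accordingly. This freedom gives the sharp upper bound in Section V.

## III. Key Assumption and Main Technical Lemmas

A *path* on a window $W$ is a continuous map $s:W\to\mathcal Q$. It represents a candidate motion of the rotor.

**Definition 1.** The window $W$ is *informative for winding $k$* if, for every path $s$, the function

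$$
h_s(t):=\Lambda_k(i_m(t),s(t))-\Lambda_k(i_m(t),q(t))
$$

has a zero in $W$.

That is, every candidate motion predicts the correct flux in winding $k$ at least once. We first show that rotation enforces this property, and then turn it into a regression.

### A. The admissible machines

For a two-phase machine, call the closed curve $\Lambda(i,\cdot)$ the *flux locus*. Its tangent $E:=\partial_q\Lambda$ is the back-EMF per unit speed. A pair $(i,q)$ is *simple* if

$$
E(i,q)\neq0\quad\text{and}\quad \Lambda(i,s)\ne\Lambda(i,q)\ \text{ for all } s\in\mathcal Q\setminus\{q\}.
$$

**Assumption 1.** The machine is two-phase, and $(i_m(t),q(t))$ stays in a compact set $\mathcal O$ of simple pairs.

The assumption says that flux and current determine the position, nondegenerately, at the operating points. Elsewhere the locus may have cusps and self-intersections.

**Lemma 1.** *Under Assumption 1, let $\alpha(t)$ be a continuous argument of $E(i_m(t),q(t))$. There is a number $\Theta$, depending only on $\Lambda$ and $\mathcal O$, such that every window with $\operatorname{osc}_W\alpha\ge\Theta$ is informative for both windings.*

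*Proof.* Define the normalized chord

$$
\chi(i,q,\zeta):=\frac{\Lambda(i,q+\zeta)-\Lambda(i,q)}{(P/\pi)\sin(\pi\zeta/P)},\qquad 0<\zeta<P. \tag{5}
$$

It extends continuously, with the value $E(i,q)$ at $\zeta=0$ and $-E(i,q)$ at $\zeta=P$. A pair is simple exactly when $\chi(i,q,\cdot)$ has no zero on $[0,P]$. In particular, the simple pairs form an open set.

On $\mathcal O\times[0,P]$ the function $\chi/E$ is continuous and nonzero, and it equals one at $\zeta=0$. By homotopy lifting it has a continuous argument $\varphi$, which is bounded by compactness. Set

$$
\Theta:=\pi+\max\varphi-\min\varphi .
$$

Suppose that $h_s$ has no zero in $W$, for some winding $k$ and some path $s$. Then $s(t)\neq q(t)$ throughout $W$, so $s=q+\zeta$ with $\zeta:W\to(0,P)$ continuous. The $k$-th entry of $\chi(i_m,q,\zeta)$ has constant sign, so this vector stays in an open half-plane. Its continuous argument $\alpha+\varphi(i_m,q,\zeta)$ therefore oscillates by less than $\pi$. Hence $\operatorname{osc}_W\alpha<\Theta$. ∎

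In the usual operating regions the condition can be stated in terms of the rotor alone.

**Corollary 1.** *Let Assumption 1 hold with $\mathcal O=\{(e^{jq}I,q):I\in\mathcal I,\ q\in\mathbb R\}$, where $\mathcal I\subset\mathbb C$ is compact and convex. Suppose that $0\in\mathcal I$ or that the machine is rotationally symmetric. Then there is a number $\Theta_q$ such that every window with $\operatorname{osc}_Wq\ge\Theta_q$ is informative for both windings.*

*Proof.* The nonzero function $E(e^{jq}I,q)$ has a continuous argument $A(I,q)$ on the convex set $\mathcal I\times\mathbb R$. By continuity, $A(I,q+2\pi)-A(I,q)=2\pi N$ for a fixed integer $N$. Thus $A-Nq$ is bounded, and by Lemma 1 it suffices to show $N\ne0$.

Under (2) we have $N=1$. If $0\in\mathcal I$, then $\Lambda(0,\cdot)$ is a regular simple closed curve. By Hopf's theorem [15], the tangent of such a curve turns by $\pm2\pi$ in one circuit, so $N=\pm2\pi/P$. ∎

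### B. Generation of the linear regression

We return to a general system (4). Fix a winding $k$, a window $W$ and a continuous estimate $\hat\lambda_k$ on $W$. Put

$$
f(t,\sigma):=\hat\lambda_k(t)-\Lambda_k(i_m(t),\sigma).
$$

With $s$ ranging over all paths, define

$$
\underline m:=\inf_s\max_{t\in W}f(t,s(t)),\qquad
\overline m:=\sup_s\min_{t\in W}f(t,s(t)),\qquad
y_k:=\operatorname{median}\{0,\underline m,\overline m\}. \tag{6}
$$

These numbers depend only on available signals.

**Lemma 2.** *There exist $\tau\in W$ and $\phi\in[0,1]$ such that*

$$
y_k=\phi\,[\tilde\lambda_k(\tau)+d_k(\tau)]. \tag{7}
$$

*If $W$ is informative for winding $k$, then (7) holds with $\phi=1$.*

*Proof.* Let $z:=\tilde\lambda_k+d_k$. By (4), $f(t,s(t))=z(t)-h_s(t)$. The choice $s=q$ gives

$$
\underline m\le\max_Wz,\qquad \overline m\ge\min_Wz. \tag{8}
$$

If $y_k>0$, then $y_k\le\underline m\le\max_Wz$. If $y_k<0$, then $y_k\ge\overline m\ge\min_Wz$. Both cases give (7), and if $y_k=0$ we take $\phi=0$.

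Now let $W$ be informative. Along any path, $f(t,s(t))=z(t)$ at some instant. Hence $\underline m\ge\min_Wz$ and $\overline m\le\max_Wz$. With (8), this places both numbers in the interval $z(W)$. The median lies between them, so it equals $z(\tau)$ for some $\tau$. ∎

**Remark 2.** If $z$ is constant, then $\underline m\le z\le\overline m$. The two bounds coincide exactly when $W$ is informative, because a function $h_s$ without zeros makes one inequality strict. In this case the excitation condition can be checked from the data.

### C. Recursive computation

Computing (6) does not require storing the window. Let $\mathcal Q$ be a circle and $W=[t_a,t_b]$, and define

$$
V(t,\sigma):=\inf\Big\{\max_{t_a\le\tau\le t}f(\tau,s(\tau)):\ s(t)=\sigma\Big\}.
$$

**Lemma 3.** *For $t\in W$, the function $V(t,\cdot)$ and the signals on $[t,t_b]$ determine $\underline m$. If $f(t,\cdot)$ has finitely many critical points, then*

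$$
V(t,\sigma)=\max\{V(t,\sigma'),f(t,\sigma)\},
$$

*where $\sigma'$ is a local minimum of $f(t,\cdot)$ reached by descending from $\sigma$.*

The proof is in Appendix A. The same statement for $-f$ covers $\overline m$. When the critical points are finite in number, the memory needed is thus one number for each local extremum of $\Lambda_k(i_m(t),\cdot)$.

**Remark 3.** On a grid in $(t,\sigma)$, computing $\underline m$ is a bottleneck path problem [14], with steps forward in $t$ or to a neighboring $\sigma$. Any path can be followed by a grid path through corners of the cells that it visits, and conversely. The discretization error is therefore at most the largest oscillation of $f$ on a cell.

## IV. Robust Flux Observers

Fix $T>0$ and $\gamma\geq0$, and let $t_n:=nT$ and $W_n:=[t_n,t_{n+1}]$. The observer is

$$
\begin{aligned}
&\dot{\hat\lambda}=y_m+\hat\theta, &&\dot{\hat\theta}=0, && t\in[t_n,t_{n+1}),\\
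&\hat\lambda(t_{n+1})=\hat\lambda(t_{n+1}^-)-y,\quad &&\hat\theta(t_{n+1})=\hat\theta(t_n)-\frac{\gamma}{T}\,y.\quad
\end{aligned} \tag{9}
$$

The entries of $y$ are given by (6) on $W_n$, using the left limit of $\hat\lambda$ at $t_{n+1}$. This is a classical alpha–beta tracker driven by the new measurement $y$.

For a fixed winding put $e_n:=\tilde\lambda_k(t_n)$ and $\beta_n:=T\tilde\theta_k(t_n)$. Lemma 2 gives the linear error equations

$$
e_{n+1}=e_n+\beta_n-y_k,\qquad \beta_{n+1}=\beta_n-\gamma y_k,\qquad
y_k=\phi_n[e_n+r_n\beta_n+d_k(\tau_n)], \tag{10}
$$

where $\tau_n\in W_n$ and $r_n:=(\tau_n-t_n)/T\in[0,1]$.

### A. Non-adaptive observer

**Proposition 1.** *Consider (4) and (9) with $\gamma=0$ and $\hat\theta=0$. If $W_n$ is informative for winding $k$, then*

$$
|\tilde\lambda_k(t_{n+1})|\le\max_{W_n}|d_k|+T|\theta_k|.
$$

*On any window, informative or not,*

$$
|\tilde\lambda_k(t_{n+1})|\le\max\Big\{|\tilde\lambda_k(t_n)|,\ \max_{W_n}|d_k|\Big\}+T|\theta_k|.
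$$

*Proof.* By (10), $e_{n+1}=(1-\phi_n)e_n-\phi_nd_k(\tau_n)+(1-\phi_nr_n)\beta_n$. Here $|\beta_n|=T|\theta_k|$ and $\phi_n\in[0,1]$, with $\phi_n=1$ on an informative window. ∎

With ideal measurements, one informative window removes an initial error of any size.

### B. Adaptive observer

**Proposition 2.** *Consider (4) and (9) with $0<\gamma<\frac12$. Assume that every $W_n$ is informative for winding $k$. Then, for every constant $c$, all initial conditions and all $t\in[t_n,t_{n+1})$,*

$$
\begin{aligned}
|\tilde\lambda_k(t)+c|&\le 2M\rho^n+\frac{1+2\gamma}{1-2\gamma}\,\|d_k-c\|_\infty,\\
T|\tilde\theta_k(t)|&\le M\rho^n+\frac{2\gamma}{1-2\gamma}\,\|d_k-c\|_\infty,
\end{aligned} \tag{11}
$$

*where*

$$
M:=2|\tilde\lambda_k(0)+c|+\frac T\gamma|\tilde\theta_k(0)|,\qquad
\rho:=\frac{1+\sqrt{(1-2\gamma)^2+4\gamma^2}}2<1 .
$$

*Proof.* Equations (10) are unchanged when $(e_n,d_k)$ is replaced by $(e_n+c,d_k-c)$, so we may take $c=0$. Put $w_n:=\beta_n/\gamma-e_n$. With $\phi_n=1$ we obtain

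$$
e_{n+1}=(1-r_n)\gamma(e_n+w_n)-d_k(\tau_n),\qquad w_{n+1}=(1-\gamma)w_n-\gamma e_n .
$$

Let $v_n:=(|e_n|,|w_n|)^\top$ and $D:=\|d_k\|_\infty$. Entrywise,

$$
v_{n+1}\le Av_n+\begin{bmatrix}D\\0\end{bmatrix},\qquad
A:=\begin{bmatrix}\gamma&\gamma\\ \gamma&1-\gamma\end{bmatrix}.
$$

The matrix $A$ is nonnegative and symmetric, with norm $\rho$. The vector $\frac{D}{1-2\gamma}(1,1)^\top$ is a fixed point of the right-hand side. By induction,

$$
v_n\le A^nv_0+\frac{D}{1-2\gamma}\begin{bmatrix}1\\1\end{bmatrix},\qquad |A^nv_0|\le M\rho^n .
$$

Both bounds now follow from $|\beta_n|\le\gamma(|e_n|+|w_n|)$ and $|\tilde\lambda_k(t)|\le|e_n|+|\beta_n|$. ∎

Combining this with Lemma 1 gives the first main result.

**Corollary 2.** *Let Assumption 1 hold, let $0<\gamma<\frac12$, and suppose that $\operatorname{osc}_{W_n}\alpha\ge\Theta$ for all $n$. In the setting of Corollary 1 it suffices that $\operatorname{osc}_{W_n}q\ge\Theta_q$. Then (11) holds for both windings. Any minimizer $\hat q$ of $|\hat\lambda-\Lambda(i_m,\cdot)|$ satisfies*

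$$
\operatorname{dist}(\hat q,q)\le\frac{\pi}{\chi_0}|\tilde\lambda+d|,\qquad \chi_0:=\min_{\mathcal O\times[0,P]}|\chi|>0. \tag{12}
$$

*In particular, for the machine (1):*

1. *If $\delta_i=0$, the errors in $\lambda$, $\theta$ and $q$ converge to zero globally and exponentially, for every $\delta_u$.*
2. *If $\Lambda(i,q)=Li+\mu(q)$ with $L$ constant, the errors in $\theta$ and $q$ do so for every $\delta_i$ and $\delta_u$.*

*Proof.* Lemma 1 or Corollary 1 supplies the hypothesis of Proposition 2. By (5) and the minimality of $\hat q$,

$$
\tfrac2\pi\chi_0\operatorname{dist}(\hat q,q)\le|\Lambda(i_m,\hat q)-\Lambda(i_m,q)|\le2|\hat\lambda-\Lambda(i_m,q)|=2|\tilde\lambda+d|.
$$

In the two special cases $d=0$ and $d=-L\delta_i$, respectively. Apply (11) with $c=d_k$. ∎

**Remark 4.** The machine enters the design only through (6) and the required length $T$. The constants in (11) are the same for all machines, and the gain from $d_k$ tends to one as $\gamma\to0$, at the cost of a slower transient. For the sinusoidal PMSM, exact position recovery under both biases was obtained earlier in [5], under an excitation condition on a regressor.

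## V. Limits of Robust Flux Observation

### A. Optimality of the gain and of the window

Consider data $(i_m,y_m)$ on $W=[t_a,t_b]$, generated by $(\lambda,q)$ with $\theta=0$ and $d=0$. For any constant vector $c$ and path $s$, the pair $(\lambda+c,s)$ explains the same data, with mismatch $d':=\lambda+c-\Lambda(i_m,s)$. We say that the gain $g$ is *attainable* for winding $k$ if some estimate $x\in\mathbb R$ satisfies

$$
|x-\lambda_k(t_b)-c_k|\le g\max_W|d_k'|\qquad\text{for all }(c,s).
$$

**Proposition 3.** *No gain $g<1$ is attainable. The gain $g=1$ is attainable if and only if $W$ is informative for winding $k$. In that case the observer of Proposition 1, run on $W$, attains it.*

*Proof.* The pair $(c,s)=(0,q)$ forces $x=\lambda_k(t_b)$. The requirement becomes

$$
|c_k|\le g\max_W|c_k-h_s|\qquad\text{for all }(c,s).
$$

Taking $s=q$ gives $g\ge1$. If every $h_s$ has a zero, the requirement holds with $g=1$, and Proposition 1 delivers $x=\lambda_k(t_b)$. If some $h_s$ is positive on $W$, then $c_k=\max_Wh_s$ violates it for $g=1$. If some $h_s$ is negative, take $c_k=\min_Wh_s$. ∎

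### B. The exact cost of a current bias

Consider a rotationally symmetric two-phase machine. Let $\mathcal I$ be a compact convex set of rotor-frame currents, with nonempty interior, such that $(I,0)$ is simple for every $I\in\mathcal I$. Define the incremental inductance, the unit normal to the locus and a constant:

$$
L(I):=\partial_i\Lambda(I,0),\qquad \nu(I):=-j\frac{E(I,0)}{|E(I,0)|},\qquad
\ell_*:=\max_{I\in\mathcal I}|L(I)\nu(I)|>0. \tag{13}
$$

Fix $\omega_0>0$. Let $\mathcal C_\varepsilon$ consist of all smooth solutions of (1), (3) on $[0,\infty)$, together with their biases, such that

$$
e^{-jq}i\in\mathcal I,\qquad \dot q\ge\omega_0,\qquad |\delta_i|\le\varepsilon .
$$

The quantities $\delta_u$, $F_L$ and $U$ are arbitrary. The best achievable accuracy is

$$
\mathcal E(\varepsilon):=\inf\ \sup_{\mathcal C_\varepsilon}\ \limsup_{t\to\infty}\ \max_{k=1,2}|\tilde\lambda_k(t)|,
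$$

where the infimum runs over all maps from $(i_m,u_m)$ to $\hat\lambda$, causal or not. The following is the second main result.

**Proposition 4.** *Under these hypotheses,*

$$
\mathcal E(\varepsilon)=\ell_*\varepsilon+o(\varepsilon)\qquad(\varepsilon\to0).
$$

*More precisely:*

*(i) There are $T_0,\varepsilon_0,C>0$ such that, for $T\ge T_0$, $0<\gamma<\frac12$ and $\varepsilon\le\varepsilon_0$, the observer (9) satisfies on $\mathcal C_\varepsilon$*

$$
\limsup_{t\to\infty}|\tilde\lambda_k(t)|\le\frac{1+2\gamma}{1-2\gamma}\,(\ell_*\varepsilon+C\varepsilon^2),\qquad k=1,2.
$$

*(ii) For every $\ell<\ell_*$ and all sufficiently small $\varepsilon>0$, two periodic members of $\mathcal C_\varepsilon$ have identical measurements, while their fluxes $\lambda_1$ differ by a constant larger than $2\ell\varepsilon$. Their voltage biases and cogging torques are $O(\varepsilon)$.*

*Proof.* Part (i), with $\gamma\to0$, gives the upper bound on $\mathcal E$. Part (ii) gives the lower bound, because at each instant any estimate misses one of the two fluxes by more than $\ell\varepsilon$. We prove (i) here and (ii) in Appendix B.

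The simple pairs form an open set, which is invariant under the rotations (2). Hence Corollary 1 applies to some compact convex neighborhood $\mathcal I'$ of $\mathcal I$. Let $\Theta_q$ be the resulting angle and set $T_0:=(\Theta_q+1)/\omega_0$.

For a member of $\mathcal C_\varepsilon$, define the auxiliary position

$$
q':=q-\frac{\langle E,\partial_i\Lambda\,\delta_i\rangle}{|E|^2},
$$

with $E$ and $\partial_i\Lambda$ evaluated at $(i,q)$. By compactness, $q'-q=O(\varepsilon)$ uniformly. By Taylor's formula, $\Lambda(i_m,q')-\lambda$ equals the component of $\partial_i\Lambda\,\delta_i$ normal to $E$, up to a uniform $O(\varepsilon^2)$. By (2) and the symmetry of $L$, this component has length

$$
|\langle L(I)\nu(I),e^{-jq}\delta_i\rangle|\le\ell_*\varepsilon,\qquad I=e^{-jq}i .
$$

So (4) holds with $q'$ in place of $q$ and with $|d|\le\ell_*\varepsilon+C\varepsilon^2$. For small $\varepsilon$ we have $e^{-jq'}i_m\in\mathcal I'$, and $q'$ advances by at least $\Theta_q$ in each window. Corollary 1 and Proposition 2 give (i). ∎

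**Remark 5.** The exact convergence in [1] is conditional on PE of an extended regressor. Part (ii) shows that, in a rotationally symmetric machine, no condition ensuring exact convergence under both biases can follow from rotation alone. This remains true however small the region $\mathcal I$ is.

### C. Self-crossing loci

The simplicity requirement in Assumption 1 cannot be dropped, even with perfect sensors.

**Proposition 5.** *Consider a rotationally symmetric two-phase machine. Suppose that $\Lambda(i_0,q_1)=\Lambda(i_0,q_2)$, with $E(i_0,q_1)$ and $E(i_0,q_2)$ linearly independent over $\mathbb R$. For every $\omega>0$ and all small $a\in\mathbb C$, there are two solutions of (1), (3), for suitable $U$ and $F_L$, with the same voltage and the same current $e^{j\omega t}i_0$. Both have positive speed with mean $\omega$, and their fluxes differ by $a$.*

*Proof.* The map $(s_1,s_2)\mapsto\Lambda(i_0,s_1)-\Lambda(i_0,s_2)$ is a local diffeomorphism that sends $(q_1,q_2)$ to zero. Let $(s_1(t),s_2(t))$ be the preimage of $ae^{-j\omega t}$. By (2), the positions $\omega t+s_1(t)$ and $\omega t+s_2(t)$ give fluxes that differ by $a$, hence equal voltages. For small $a$ both speeds are positive, so Remark 1 applies. ∎

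## VI. Two Physical Examples

### A. Permanent magnet synchronous motors

Let $P=2\pi$, and suppose that along the motion $\chi(i_m,q,\cdot)$ is never a nonnegative multiple of $e^{jq}$. Then the pairs $(i_m,q)$ are simple, and $\chi$ has a continuous argument in $(q,q+2\pi)$. The half-plane argument of Lemma 1 shows that $\operatorname{osc}_Wq\ge3\pi$ makes $W$ informative. One and a half electrical turns therefore suffice in the following two cases.

*1) Saturation and harmonics.* Let $\Lambda(i,q)=\psi e^{jq}+\Delta(i,q)$, where $\psi>0$ is the magnet flux. Assume only that

$$
|\partial_q\Delta(i,q)|<2\psi/\pi
$$

for all $q$ and all measured currents. The first term of $\Lambda$ contributes $j\psi e^{j(q+\zeta/2)}$ to $\chi$. The second contributes a vector shorter than $\psi$, because $2\sin(\zeta/2)\ge\frac2\pi\min\{\zeta,2\pi-\zeta\}$. Thus $\arg\chi-q\in(\zeta/2,\pi+\zeta/2)\subset(0,2\pi)$. The back-EMF may deviate from the ideal sinusoid by up to 63%, with any dependence on the current.

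*2) Interior magnets with arbitrary saliency.* With $L_0:=L_d-L_q$, the linear model is

$$
\Lambda(i,s)=L_qi+r(s)e^{js},\qquad r(s):=\psi+L_0\langle i,e^{js}\rangle .
$$

Assume that the active flux $r(q)$, evaluated at $i_m$, is positive. Then $\pm E=\pm(r'(q)+jr(q))e^{jq}$ is not a real multiple of $e^{jq}$. If $r(s)e^{js}=\varrho e^{jq}$ with $s\ne q$ and $\varrho\ge r(q)$, then $s=q+\pi$ and $\varrho=r(q)-2\psi$, a contradiction. The criterion thus holds without the bound $|L_0i|<\psi$ used in [7], [8].

Write $I=i_d+ji_q$ and $\psi_a:=\psi+L_0i_d$. Since $E(I,0)=L_0i_q+j\psi_a$, the constant of Proposition 4 is

$$
\ell_*=\max_{I\in\mathcal I}\sqrt{\frac{L_d^2\psi_a^2+L_q^2L_0^2i_q^2}{\psi_a^2+L_0^2i_q^2}}\,.
$$

Each $\Lambda_k(i,\cdot)$ is a nonconstant trigonometric polynomial of degree at most two. By Lemma 3, computing (6) requires storing at most four numbers per winding.

### B. Saturated switched reluctance motors

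Consider any number of uncoupled phases. Suppose that, for each current, $\Lambda_k(i,\cdot)$ takes its two extreme values at the aligned and unaligned positions of phase $k$. Then $h_s\le0$ when the rotor passes one of these positions, and $h_s\ge0$ when it passes the other. Every window containing a full electrical period is therefore informative.

Propositions 1 and 2 apply on such windows, even if the current never returns to zero. This includes the single-phase motor. There the admissible pairs $(\lambda,i)$ fill a region of the plane, so no relation of the type assumed in [1] exists.

## VII. Conclusions and Future Work

In a two-phase machine whose position is determined nondegenerately by flux and current, sufficient rotation of the back-EMF determines the flux. The minimax (6) turns this fact into a linear regression, and hence into a global observer that needs no algebraic or convex structure. A voltage bias causes no asymptotic error. In the rotationally symmetric setting of Proposition 4, a current bias of size $\varepsilon$ costs $\ell_*\varepsilon+o(\varepsilon)$.

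The following questions remain open.

- We assumed $R$ known. The accuracy achievable under an uncertain resistance is not determined here.
- The lower bound in Proposition 4 uses rotational symmetry and an unknown, though arbitrarily small, cogging torque. Known spatial harmonics or an exact mechanical model may reduce it.
- Lemma 1 does not cover the levitation system of [1], which does not rotate. On non-informative windows unit gain is impossible, and the best gain is not known.
- Closed-loop stability with the estimate in feedback, and experimental performance, have not been studied.

## Appendix

### A. Proof of Lemma 3

Cutting paths at time $t$ gives

$$
\underline m=\inf_s\max\Big\{V(t,s(t)),\ \max_{t\le\tau\le t_b}f(\tau,s(\tau))\Big\},
$$

where $s$ ranges over paths on $[t,t_b]$. This is the first claim.

For any arc $\Gamma$ joining $\sigma'$ to $\sigma$ we have

$$
V(t,\sigma)\le\max\{V(t,\sigma'),\ \max_\Gamma f(t,\cdot)\}. \tag{14}
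$$

This is clear for $t=t_a$. For $t>t_a$, take a path ending at $\sigma'$. On $[t-\epsilon,t]$, run its last portion at double speed and then traverse $\Gamma$. Uniform continuity of $f$ gives (14) as $\epsilon\to0$.

On a descending arc from $\sigma$ to $\sigma'$, $\max_\Gamma f(t,\cdot)=f(t,\sigma)\le V(t,\sigma)$. Applying (14) in both directions gives the second claim. ∎

### B. Proof of Proposition 4(ii)

Define $K(I):=\nu(I)\,\overline{L(I)\nu(I)}$, so that $|K|=|L\nu|$. Since $L$ is symmetric,

$$
\langle\nu,Lv-\kappa v\rangle=\operatorname{Re}[\bar\nu\,(K-\kappa)\,v],\qquad v,\kappa\in\mathbb C. \tag{15}
$$

The interior of $\mathcal I$ is dense in $\mathcal I$, so it contains an open disc $\mathcal D$ on which $|K|>\ell$.

We shall find a point $I_0\in\mathcal D$, a constant $\kappa\in\mathbb C$ and $2\pi$-periodic functions $I(\varphi)\in\mathbb C$, $a_\pm(\varphi)\in\mathbb R$ such that

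$$
\Lambda(I+\varepsilon e^{j\varphi},a_+)-\Lambda(I-\varepsilon e^{j\varphi},a_-)=2\varepsilon\kappa e^{j\varphi}\qquad\text{for all }\varphi. \tag{16}
$$

They will be smooth in $(\varphi,\varepsilon)$ for small $\varepsilon$, with $I=I_0$, $a_\pm=0$ and $\kappa=K(I_0)$ at $\varepsilon=0$.

*Case 1: $K$ equals a constant $\kappa$ on $\mathcal D$.* Let $I_0$ be the center of $\mathcal D$. By (15), $L(I)v-\kappa v$ is a real multiple of $E(I,0)$ for all $I\in\mathcal D$ and all $v$. By (2), there is then a smooth real function $\eta(i,q,v)$, defined for $(i,q)$ near $(I_0,0)$, such that

$$
\partial_i\Lambda(i,q)\,v+\eta(i,q,v)E(i,q)=\kappa v .
$$

For $v=e^{j\varphi}$, solve $a'(x)=\eta(I_0+xv,a(x),v)$ with $a(0)=0$. Then $\frac{d}{dx}\Lambda(I_0+xv,a(x))=\kappa v$. Hence (16) holds with $I\equiv I_0$ and $a_\pm=a(\pm\varepsilon)$.

*Case 2: $K$ is not constant on $\mathcal D$.* Choose $I_0\in\mathcal D$ and $h\in\mathbb C$ so that the directional derivative $K_1:=DK(I_0)h$ has modulus one. We look for a solution of the form

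$$
I=I_0+rh,\qquad \kappa=K(I_0)+j\sigma K_1,\qquad a_\pm=\pm\varepsilon\eta,
$$

with $r,\eta,\sigma$ real and $\sigma$ independent of $\varphi$.

Let $N(\eta,r,\varphi,\sigma,\varepsilon)$ be the left side of (16) minus the right side, divided by $2\varepsilon$. It extends smoothly to $\varepsilon=0$, where

$$
N=L(I)e^{j\varphi}+\eta E(I,0)-\kappa e^{j\varphi}.
$$

For every $\varepsilon$, $N$ changes sign under $(\eta,\varphi)\mapsto(-\eta,\varphi+\pi)$.

At $\varepsilon=0$, the equation $\langle E(I,0),N\rangle=0$ is affine in $\eta$ with nonzero slope. By the implicit function theorem and compactness of the circle, its solution continues uniquely to a smooth function $\eta(r,\varphi,\sigma,\varepsilon)$ for small $(r,\sigma,\varepsilon)$. By uniqueness, $\eta$ changes sign when $\varphi$ increases by $\pi$. So does the left side of the remaining scalar equation

$$
G(r,\varphi,\sigma,\varepsilon):=\langle\nu(I),N\rangle=0 .
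$$

Use the shifted angle $\xi:=\varphi+\arg(\overline{\nu(I_0)}K_1)$. By (15),

$$
G|_{\varepsilon=0}=r\cos\xi+\sigma\sin\xi+O(r^2+|r\sigma|). \tag{17}
$$

Thus $G=0$ can be solved directly for $r$, except near $\xi=\pm\pi/2$. We use $\sigma$ to cross the first of these points, and the sign symmetry to cross the second.

For $\sigma=\varepsilon=0$, (17) shows that $(r,\xi)=(0,\pi/2)$ is a critical point of $G$, with $\partial_\xi^2G=0$ and $\partial_r\partial_\xi G=-1$. It is therefore a nondegenerate saddle. By the Morse lemma with parameters [17], near such a point and for small parameters,

$$
G=g(\sigma,\varepsilon)+XY .
$$

Here $g$ is smooth, and $(X,Y)$ are local coordinates that depend smoothly on the parameters and vanish at the saddle when $\sigma=\varepsilon=0$. By (17), $g(0,0)=0$ and $\partial_\sigma g(0,0)=1$. Choose the smooth function $\sigma(\varepsilon)$, with $\sigma(0)=0$, that makes $g$ vanish.

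At $\varepsilon=0$ the line $r=0$ is one of the two branches of $XY=0$, say $X=0$, and $\partial_rX\ne0$ on it. Solving $X=0$ gives a smooth solution $r(\xi,\varepsilon)$ of $G=0$, with $r(\xi,0)=0$, on a fixed interval $|\xi-\pi/2|\le2b$, where $0<b<\pi/4$. By the sign symmetry, its translate by $-\pi$ is a solution near $-\pi/2$.

On $|\xi|\le\pi/2-b$ we have $\partial_rG=\cos\xi\ne0$ at $r=\varepsilon=0$. On this interval there is therefore a unique small solution, and it is smooth. By uniqueness the three solutions agree on the overlaps. They extend to a smooth $\pi$-periodic solution $r(\xi,\varepsilon)$, which establishes (16).

*The two motions.* In either case, let $c$ be the unit complex number with $\kappa c=|\kappa|$. Put $\omega:=2\omega_0$ and $\varphi(t):=\arg c-\omega t$, and define

$$
i_m:=e^{j\omega t}I(\varphi),\qquad i_\pm:=i_m\pm\varepsilon c,\qquad
q_\pm:=\omega t+a_\pm(\varphi),\qquad \lambda_\pm:=\Lambda(i_\pm,q_\pm).
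$$

By (2) and (16), $\lambda_+-\lambda_-=2\varepsilon|\kappa|$. This is a real constant, and it exceeds $2\ell\varepsilon$ for small $\varepsilon$.

The corresponding voltages are $u_\pm=u_m\pm\varepsilon Rc$, where $u_m:=\dot\lambda_++Ri_m$. Both motions therefore produce the measurements $(i_m,u_m)$, with biases $\delta_i=\mp\varepsilon c$ and $\delta_u=\mp\varepsilon Rc$.

Their rotor-frame currents are $I_0+O(\varepsilon)$, their speeds are $\omega+O(\varepsilon)$ and their accelerations are $O(\varepsilon)$. By Remark 1, both belong to $\mathcal C_\varepsilon$ for small $\varepsilon$. By rotational symmetry the electrical torque depends only on the rotor-frame current, so the cogging torques given by Remark 1 are $O(\varepsilon)$. ∎
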